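# Sampling for Sessions of Overlapping Visualizations with Ordering Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts ask for many charts, and the bars of those charts share rows. We study sessions of charts whose bars are arbitrary known weighted sums of one bounded column. With probability 9/10, each chart must correctly order all compared bars that differ by more than its resolution. We give an online algorithm that serves the whole session from one growing sample.

For bar charts with at most $k$ bars, it reads $O((\log\log k)^4)$ times as many rows as the best algorithm that knows the session, samples adaptively, outputs only orders, and works at a resolution finer by a factor $O(\log\log k)$. Here the session is fixed in advance and costs are worst-case over tables. The ratio does not depend on the number of charts or rows. Our algorithm also estimates the differences between bars, so ordering a bar chart is nearly as hard as estimating it.

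Trend lines behave differently. Our ratio for them is $O(\log k)$, against a resolution finer by a constant factor. On some trend lines, estimation and non-adaptive sampling both cost $\Omega(\log k/\log\log k)$ times more than ordering. Finally, a variant for exact orders adapts to the gaps of the actual table, up to logarithmic factors. All results concern rows read, not running time.

## 1 Introduction

Much of what an analyst learns from a chart is which bars are taller than which. Kim, Blais, Parameswaran, Indyk, Madden and Rubinfeld [17] made this the goal of sampling. Their IFocus algorithm orders the bars of one `GROUP BY` query and treats each group as a separate source of samples. They list stacked charts, timelines and treemaps among the displays that their techniques do not cover. In these displays the aggregates overlap.

Aggregates also overlap as soon as there is a second chart. Consider this session:

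```
Q1: SELECT STORE, AVG(MARGIN) FROM SALES GROUP BY STORE
Q2: SELECT BRAND, AVG(MARGIN) FROM SALES WHERE REGION='West' GROUP BY BRAND
Q3: the thirty-day moving average of MARGIN, for each day
```

A row read for Q1 may also help Q2 and thirty bars of Q3. Which rows should we read, and how many are needed?

The obvious strategy is to sample each bar uniformly and cache everything. It can be very wasteful. Suppose that each of $S$ charts has a bar in which a fraction $w$ of the rows is private to that chart, while the rest is common to all charts. To reach accuracy $r$, uniform sampling reads about $w/r^2$ private rows per chart. About $w^2/r^2$ suffice, because the error on the private rows is multiplied by $w$. For $r\le w=S^{-1/2}$ the totals are of order $\sqrt S/r^2$ and $1/r^2$.

A better strategy must balance private rows against shared ones without knowing which rows later charts will share. It is also unclear what to compare it with. An ideal algorithm could exploit knowledge of the future, the values it has already read, and the fact that only orders are required.

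We show that for bar charts, in the worst case over tables, these three advantages together are worth little. Our algorithm, Grow, has the following properties on any session fixed in advance.

1. It is *correct*. Each chart is ordered correctly at its resolution with probability 9/10, and the compared differences are accurate to that resolution (Theorem 1).
2. It is *nearly optimal for bar charts*. It reads $O((\log\log k)^4)$ times as many rows as any algorithm that has all three advantages and works at an $O(\log\log k)$ times finer resolution (Theorem 2).
3. It is *within $O(\log k)$ for any pattern of comparisons*, such as trend lines and choropleths, against a resolution finer by a constant factor (Theorem 4). For trend lines, no non-adaptive sampler improves on this by more than a factor $O(\log\log k)$ (Theorem 5).

Unlike IFocus, Grow does not save work when the gaps happen to be large. Theorem 6 recovers that ability, up to logarithmic factors, and lets the analyst choose comparisons adaptively.

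## 2 Formal Problem Description

### 2.1 Visualization Setting

**Table.** The aggregated column is an unknown vector $x\in[-1,1]^N$. Reading an entry costs one unit, and entries once read are kept. As in [17], indexes tell us which rows belong to which group.

**Charts.** A *bar* is a known vector $a\in\mathbb R^N$, with height $\langle a,x\rangle$. This covers `SUM` and `AVG` over any indexed predicate, as well as nested, cumulative and windowed aggregates. A *chart* has at most $k$ bars, where $k\ge2$, a resolution $r>0$, and a set of pairs to be compared. A *bar chart* compares all pairs, a *trend line* compares consecutive bars, and a *choropleth* compares neighboring regions.

We identify a chart with its family $T$ of *comparisons* $t=(a_u-a_v)/r$, taken in both orientations. Thus $T=-T$ and $|T|\le k^2$. A *session* is a finite sequence of charts. Except in Section 4.2, it does not depend on the algorithm's answers.

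**Notation.** For a nonnegative vector $p$, let $|p|=\sum_i p_i$. Products of vectors are coordinatewise, $sT=\{st:t\in T\}$, and $1_B$ is the indicator of a set of rows $B$. Clipping a number to an interval means taking the nearest point of that interval, and $\operatorname{clip}$ clips to $[-1,1]$. Information is measured in nats unless stated otherwise. All implied constants are absolute.

### 2.2 Characterizing Performance

An answer to a chart reports one vector of each pair $\pm t$ as positive. For a bar chart, the answer must come from a total order of the bars. It is *$\alpha$-correct* if it reports as positive every $t$ with $\langle t,x\rangle>\alpha$. The case $\alpha=1$ is the resolution guarantee of [17, Problem 2].

Consider algorithms that know the session, choose rows adaptively, and, for each table and each chart, are $\alpha$-correct with probability at least 9/10. Let $\mathrm{OPT}_\alpha$ be the infimum, over these algorithms, of the worst-case expected number of rows read.

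### 2.3 Formal Problem

**Problem 1 (Session-Order).** *Answer each chart before seeing the next, so that each answer is 1-correct with probability at least 9/10, while reading as few rows as possible in total.*

## 3 The Algorithm and Its Analysis

### 3.1 The Grow Algorithm

Grow maintains *rates* $p\in(0,1]^N$ and includes row $i$ in its sample independently with probability $p_i$. It estimates $\langle t,x\rangle$ by an inverse-probability weighted sum. The sum may use a substitute $h_t$ for $t$, which accepts some bias in return for less noise.

To measure how well $p$ serves a chart, let $I_i,I_i'$ be independent Bernoulli($p_i$) variables and put $\xi_i=(I_i-I_i')/p_i$. Define
$$
W_p(T)=\min_h \mathbb E\,F_h(\xi),\qquad F_h(y)=\max_{t\in T}\big(\|t-h_t\|_1+\langle h_t,y\rangle\big).\tag{1}
$$
Replacing $h_t$ by $(h_t-h_{-t})/2$ does not increase the objective, so we take $h_{-t}=-h_t$.

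A *witness* is a joint distribution of $t\in T$ and $\xi$ in which $\xi$ has the law above and $|\mathbb E[\xi_i\mid t]|\le1$ for all $i$. We have
$$
W_p(T)=\max_{\text{witnesses}}\mathbb E\langle t,\xi\rangle.\tag{2}
$$
Indeed, $\mathbb E F_h(\xi)$ is a maximum over joint distributions of $t$ and $\xi$, and linear programming duality lets us exchange the minimum and the maximum. The infimum over $h\in\mathbb R$ of $|t_i-h|+h\theta$ is $t_i\theta$ if $|\theta|\le1$, and $-\infty$ otherwise. This gives (2).

An optimal witness divides the error among the rows. Grow raises each rate in proportion to that row's share.

> **Algorithm 1: Grow**, with threshold $\tau$ (by default $\tau=1/20$).
>
> Set $p_i=1/N$ and draw independent uniform $U_i\in[0,1]$. For each arriving chart $T$:
>
> 1. While $W_p(T)>\tau$, perform a *step*: take an optimal witness, put $b_i=\mathbb E[t_i\xi_i]$, and set $p_i\leftarrow\min\{1,\ p_i+b_i^+/(N\sum_j b_j^+)\}$ for all $i$.
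> 2. Read every unread row with $U_i\le p_i$.
> 3. With $h$ optimal in (1), compute $\nu_t=\sum_{i:U_i\le p_i}h_{t,i}x_i/p_i$.
> 4. Display the chart of a table $\hat x\in[-1,1]^N$ that minimizes $\max_t|\nu_t-\langle t,\hat x\rangle|$.

The rates never depend on $x$ or on the $U_i$. The linear program (1) has exponential size, and we make no claim about running time.

### 3.2 Proof of Correctness

We first collect the properties of $W$ that we need.

**Lemma 1.**

- **(a)** *For every table, $\mathbb E\max_t|\nu_t-\langle t,x\rangle|\le W_p(T)$.*
- **(b)** *$W_p(T)$ is nonincreasing in $p$. For $c\ge0$ we have $W_p(cT)=cW_p(T)$, and for $s\in[0,1]^N$ we have $W_p(sT)\le W_p(T)$.*
- **(c)** *$W_p(T)\le W_p(1_BT)+W_p(1_{B^c}T)$. The value $W_p(1_BT)$ depends only on the rates in $B$, and is zero if they all equal 1.*
- **(d)** *If $p\le1/2$ everywhere and $K\ge2$, then $W_{p/K}(T)\le KW_p(T)$.*
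- **(e)** *If $p\le 1/2$ everywhere and $g$ is uniform in $\{\pm1\}^N$, then $\mathbb E\max_t\langle t,g\rangle\le W_p(T)$, and $\|t\|_2\le2W_p(T)$ for all $t\in T$.*

*Proof.* Let $X,Y$ be symmetric real variables with $\mathbb E(|X|-u)_+\le\mathbb E(|Y|-u)_+$ for all $u\ge0$. Then $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every convex $f$, and we say that $Y$ dominates $X$. For vectors with independent coordinates, this can be applied one coordinate at a time. Now $F_h$ is convex, and
$$\mathbb E(|\xi_i|-u)_+=2(1-p_i)(1-up_i)_+ .$$
So $\xi_i$ dominates its counterpart at any higher rate, and it dominates $s_i\xi_i$ when $|s_i|\le1$. If $p_i\le1/2$, then $\xi_i$ dominates $g_i$, and $K\xi_i$ dominates the variable at rate $p_i/K$.

For (a), put $y_i=x_i(I_i/p_i-1)=\mathbb E[x_i\xi_i\mid I_i]$. The maximum error is at most $F_h(y)$, and $\mathbb EF_h(y)\le\mathbb EF_h(x\xi)\le\mathbb EF_h(\xi)$.

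For (b), use $h$, $ch$ and $sh$ respectively. Taking $s=1_B$ shows that the optimal $h$ for $1_BT$ can be supported on $B$. Adding the optimal $h$ for $B$ and for $B^c$ gives the inequality in (c), and $h_t=t$ gives zero when $\xi=0$.

For (d), use $F_h(K\xi)\le KF_h(\xi)$. For (e), use $\langle t,g\rangle\le F_h(g)$ and Khintchine's inequality. ∎

> **Theorem 1 (Correct Ordering).** For each chart, with probability at least 9/10, Grow satisfies $|\langle t,\hat x-x\rangle|\le1$ for all $t\in T$. In that event its answer is 1-correct.

*Proof.* The loop terminates by Lemma 2 below. By Lemma 1(a) and Markov's inequality, with probability at least 9/10 every $\nu_t$ is within $1/2$ of $\langle t,x\rangle$. The table $\hat x$ fits the $\nu_t$ at least as well as $x$ does. ∎

Taking medians over $O(\log(1/\delta))$ independent samples reduces the failure probability to $\delta$.

### 3.3 Sample Complexity of Grow

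Let $L=\log_2\log_2(4k)$.

> **Theorem 2 (Sample Complexity).** There is an absolute constant $c>0$ such that, on every session of bar charts with at most $k$ bars each, the expected number of rows read by Grow is
> $$O\big(L^4\,(\mathrm{OPT}_{c/L}+1)\big).$$

Since Grow is online, the bound also holds for every prefix of the session.

We first compare Grow with a fixed vector $p^*\in[0,1]^N$. At a given step, let $Q=\{i:p_i\ge p_i^*,\ b_i>0\}$, and call $\sum_{i\in Q}b_i$ the *waste* of that step. Rows with $p_i=1$ have $\xi_i=0$, so they are never in $Q$.

**Lemma 2.** *Grow performs finitely many steps. If its average waste per step is at most $\tau/2$, then its final rates satisfy $|p|\le1+2|p^*|$. This holds in particular if $W_{p^*}(T)\le\tau/2$ for every chart.*

*Proof.* Each step hands out a total increment of $1/N$, before capping at 1. Since $\sum_j b_j^+>\tau$, the fraction that goes to rows with $p_i\ge p_i^*$ is at most the waste divided by $\tau$. Row $i$ starts at $1/N$ and gains at most $1/N$ per step, so it receives at most $p_i^*$ in total while $p_i<p_i^*$.

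After $S$ steps of average waste at most $\tau/2$, we therefore have $S/(2N)\le|p^*|$ and $|p|\le1+S/N$. This is the bound. Taking $p^*\equiv1$, which has no waste, proves termination.

Finally, a witness for $T$ is also a witness for $1_QT$. By Lemma 1, the waste is at most $W_p(1_QT)\le W_{p^*}(1_QT)\le W_{p^*}(T)$. ∎

It remains to show that no algorithm does much better than the best fixed rates.

> **Theorem 3 (Lower Bound).** There is an absolute constant $c_0>0$ with the following property. Suppose that an adaptive algorithm $A$ reads at most $n\ge1$ rows in expectation on every table. Suppose also that it answers each bar chart of a session $(c_0/L)$-correctly with probability at least 9/10 on every table. Then there are rates $\bar p$ with $|\bar p|=O(nL^4)$ and $W_{\bar p}(T)\le1$ for every chart $T$ of the session.

*Proof of Theorem 2.* Apply Theorem 3 to the charts $40T$, with $c=c_0/40$ and $n=\mathrm{OPT}_{c/L}+1$. Then $W_{\bar p}(T)\le1/40=\tau/2$, and Lemma 2 applies. ∎

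### 3.4 Lower Bounds on Sample Complexity

We now prove Theorem 3. Write $\alpha=c_0/L$, where $c_0\le1$ will be fixed in Step 5. The proof has five steps.

- **Step 1.** We choose a nearly cheapest sampling design. Its size $P$ is the quantity we must bound.
- **Step 2.** We use $A$ to estimate any single comparison cheaply.
- **Step 3.** We combine a $1/K$ fraction of the design with the orders output by $A$ to estimate whole charts very accurately.
- **Step 4.** We show that such an estimator can locate a random comparison while learning little about it.
- **Step 5.** We repeat Step 4 at $O(L)$ scales and obtain a better design. It is cheaper than the first one unless $P=O(nL^4)$.

**Step 1: A design that cannot be improved.** Let $\rho_i$ be the probability that $A$ reads row $i$ on the zero table. Let $H_0=\{i:\rho_i>1/8\}$, which has at most $8n$ rows.

Thinning a sample is harmless only when its rates are bounded away from 1, as in Lemma 1(d). We therefore scale down the rows that would need higher rates. A *design* is a pair $(s,p)$ such that:

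- $p\in(0,1/2]^N$;
- $s_i=0$ on $H_0$, and elsewhere $s_i=2^{-e_i}$ for an integer $e_i\ge0$;
- $W_p(sT)\le1$ for every chart.

Designs exist, since we may take all $e_i$ large. The *size* of a design is $P=|p|+\#\{i:e_i>0\}$. Let $\bar p_i=1$ where $s_i<1$, and $\bar p_i=p_i$ elsewhere. By Lemma 1(b,c),
$$W_{\bar p}(T)\le1\text{ for every chart},\qquad|\bar p|\le P+8n.\tag{3}$$

**Lemma 3.** *There is a design with the following property. If rates $p^\dagger$ satisfy $W_{p^\dagger}(sT)\le1/4$ for every chart, then $P\le5|p^\dagger|+1$.*

*Proof.* Choose a design for which $\Phi=|p|+\sum_ie_i$ is within 1 of its infimum. Given $p^\dagger$, let $B=\{i\notin H_0:p_i^\dagger>1/2\}$, so that $|B|\le2|p^\dagger|$. Form a new pair with rates $\min(p_i^\dagger,1/2)$. Increase $e_i$ by one on $B$, and decrease every positive $e_i$ outside $B$ by one.

For each chart, the rows of $B$ contribute at most $\frac12W_p(sT)\le\frac12$ to $W$. The other rows contribute at most $2W_{p^\dagger}(sT)\le\frac12$. So the new pair is a design. Its value of $\Phi$ is at most $\Phi-P+|p^\dagger|+2|B|$, and this must be at least $\Phi-1$. ∎

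Fix this design. We call the charts $sT$ *scaled*. Running $A$ on the table $sz$ answers the scaled charts on $z$.

**Step 2: Single comparisons.** For a scaled comparison $t$, let $t_i^\circ$ be $t_i$ clipped to $[-8\alpha\rho_i,8\alpha\rho_i]$ if $i\notin H_0$, and zero otherwise. Note that $|t_i^\circ|\le\alpha$.

**Lemma 4.** *There is a positive vector $\pi\ge\rho$ with $|\pi|\le3n$ such that every scaled comparison of the session satisfies*
$$\|t-t^\circ\|_1\le\alpha,\qquad\sum_i(t_i^\circ)^2/\pi_i\le2^{11}.$$

*Proof.* Both claims are unchanged if we replace $t$ by $-t$.

For the first claim, choose the sign so that $t$ is reported positive with probability at least 1/2 on the zero table. Let $B$ be a set with $\rho(B):=\sum_{i\in B}\rho_i\le1/4$. With probability at least 1/4, $A$ reports $t$ positive without reading $B$. It then does the same on $z=-\operatorname{sign}(t)1_B$. Since $1/4>1/10$, correctness forces $\sum_{i\in B}|t_i|\le\alpha$.

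Now let $B=\{i:|t_i|>8\alpha\rho_i\}$, which is disjoint from $H_0$. If $\rho(B)>1/8$, some subset $B'$ has $1/8<\rho(B')\le1/4$. Then $\sum_{B'}|t_i|>\alpha$, a contradiction. So $\rho(B)\le1/8$, and $\|t-t^\circ\|_1\le\sum_B|t_i|\le\alpha$.

For the second claim, take $z=\alpha g/8$ with $g$ uniform in $\{\pm1\}^N$. Let $q_i$ be $1/N$ plus the probability that row $i$ is read. Choose the sign of $t$ so that it is reported positive with probability at least 1/2 on this random table. We claim that
$$\theta\in[-\tfrac12,\tfrac12]^N\ \text{ and }\ \sum_iq_i\theta_i^2\le\tfrac18\quad\Longrightarrow\quad\langle t,\theta\rangle<16.\tag{4}$$

To see this, give the independent signs $g_i$ the means $-\theta_i$. By the chain rule, the divergence between the old and new transcripts is at most $-\frac12\sum_iq_i\ln(1-\theta_i^2)\le1/8$. By Pinsker's inequality, $t$ is still reported positive with probability at least 1/4.

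On the other hand, $\|t\|_2\le2$ by Lemma 1(e). If $\langle t,\theta\rangle\ge16$, Chebyshev's inequality gives $\langle t,z\rangle<-\alpha$ with probability at least 15/16. Then $t$ is reported positive with probability at most $1/16+1/10<1/4$. This proves (4).

Take $\theta_i=\frac12\operatorname{clip}(t_i/(64q_i))$. Then $\langle t,\theta\rangle\ge128\sum_i q_i\theta_i^2$, and this inequality survives multiplying $\theta$ by a factor in $(0,1)$. If $\sum_i q_i\theta_i^2>1/8$, shrinking $\theta$ until equality holds would contradict (4). So (4) applies to $\theta$ itself and gives
$$\sum_i\min\{|t_i|,\ t_i^2/(64q_i)\}<32.$$
With $\pi=q+\rho$ we have $(t_i^\circ)^2/\pi_i\le\min\{8\alpha|t_i|,\ t_i^2/q_i\}$. The second claim follows. ∎

**Step 3: From orders to values.** This is the only step that needs all pairs to be compared. Put $\varepsilon=24\alpha$, and let $K\ge2$ be a parameter.

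**Lemma 5.** *There is a number*
$$n'=P/K+O\big(n\alpha^{-2}\log(K\log(4k)/\alpha)\big),\qquad n'\ge2^{13}n/\alpha^2,$$
*with the following property. For every distribution $\omega$ on the charts, some algorithm $E_\omega$ estimates all scaled comparisons and reads at most $n'$ rows in expectation on every table. Say that it fails on a chart if one of that chart's estimates has error above $\varepsilon$. Then on every table,*
$$\sum_T\omega(T)\Pr[E_\omega\text{ fails on }T]\le1/400.$$

*Proof.* First, sample at rates $p/K$, and put $K'=1200K$. By Lemma 1(a,d), each scaled chart is estimated within $K'$, except with probability $1/1200$. Choose a table $y$ that maximizes the $\omega$-weight of the charts on which it agrees with these estimates to within $K'$. The true table $x$ is a candidate. So, apart from charts of expected weight at most $2/1200$, the table $z=(x-y)/2$ satisfies
$$|\langle t,z\rangle|\le K'\quad\text{for all }t\in sT.\tag{5}$$
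Reading $z_i$ costs one read of $x_i$. Condition on $z$ from now on.

Second, run $A$ once on $sz$. Third, draw $R$ independent samples at rates $\min(1,2^{13}\pi_i/\alpha^2)$. By Lemma 4, each gives an unbiased estimate of $\langle t^\circ,z\rangle$ with variance at most $\alpha^2/4$. For any fixed $t$, their median is within $2\alpha$ of $\langle t,z\rangle$, except with probability $e^{-R/8}$. The run of $A$ and these samples serve all charts.

Fix a chart that satisfies (5) and that $A$ has ordered $\alpha$-correctly. Number its bars in the reported increasing order. Let $f(j)$ be the value on $z$ of the scaled comparison of bar $j$ with bar 1, and let $\hat f(j)$ be its median estimate. Then $|f(j)|\le K'$, and $f(j)\le f(j')+\alpha$ whenever $j<j'$.

For each multiple $a$ of $\alpha$ with $|a|\le K'+7\alpha$, do a binary search for $a$ using $\hat f$. Stop early at position $j$ if $|\hat f(j)-a|\le2\alpha$.

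Compare this with the ideal search, which uses $f$ and never stops early. The ideal searches together visit $O((K'/\alpha)\log(4k))$ positions, and these positions do not depend on the $R$ samples. For a suitable $R=O(\log(K\log(4k)/\alpha))$, all of them are estimated within $2\alpha$ with probability at least 9/10. In that event each actual search follows its ideal search until it stops. Whether or not it stops early, it finds a position $j_a$ such that
$$f(j)\le a+5\alpha\ \text{ for }j\le j_a,\qquad f(j)\ge a-5\alpha\ \text{ for }j>j_a.$$
Hence the least $a$ with $j\le j_a$ is within $6\alpha$ of $f(j)$.

Taking differences estimates every $\langle t,z\rangle$ within $12\alpha$. This gives every $\langle t,x\rangle=\langle t,y\rangle+2\langle t,z\rangle$ within $\varepsilon$. For a chart satisfying (5), all this succeeds with probability at least 0.8. Repeating the second and third parts a constant number of times and taking medians reduces the failure probability to $1/1200$. ∎

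**Step 4: Hiding one comparison among many.** We will plant a random comparison in a table and let $E_\omega$ find it. An adaptive algorithm could concentrate its reads on the affected rows. To prevent this, we plant many independent copies at once, so that the algorithm cannot tell which one matters.

**Lemma 6.** *Let $(Z,t)$ be random, where $Z$ determines a scaled chart containing $t$. Let $w\ge0$ be a fixed vector, and let $\theta_i=\theta_i(Z,t_i)\in[-1,1]$, with $\theta_i=0$ if $w_i=0$. Suppose that:*

- *for fixed $Z$, the map $t_i\mapsto w_i\theta_i$ is nondecreasing and 1-Lipschitz, and its range has length at most $2\varepsilon$;*
- *$\mathbb E\theta_i^2\le v$ for all $i$, where $v>0$.*

*Put $D=v|w|$. Then there are a random variable $Y$, generated from $(Z,t)$ and fresh randomness, and a fixed set $H$ of $O(n')$ rows, such that*
$$I(t;Y\mid Z)\le100n'v+2,\qquad\sum_{i\notin H}w_i\,\mathbb E\operatorname{Var}(\theta_i\mid Z,Y)\le96\varepsilon+D/8.$$

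*Proof.* We may assume $D>0$. Let $\Lambda=\lceil1/(100v)\rceil$.

*A combining function.* For $y\in[-1,1]^\Lambda$, put $G=\sum_ly_l$ and $V=\sum_ly_l^2$, and define
$$\varphi(y)=\tfrac12\operatorname{clip}\big(G/\sqrt{3+V}\big).$$
Where the clipping is inactive,
$$\partial_l\varphi=\frac1{2\sqrt{3+V}}\Big(1-\frac{Gy_l}{3+V}\Big),$$
and the bracket lies in $[1/2,3/2]$. This has three consequences.

- The function $\varphi$ is nondecreasing in each coordinate.
- Setting $y_l$ to zero changes $\varphi$ by at most $\frac34|y_l|/\sqrt{2+V}$. The squares of these changes sum to at most $9/16$.
- If $|\sum_{l>1}y_l|\le1/2$ and $\sum_{l>1}y_l^2\le5$, then $\partial_1\varphi\ge1/12$ for every $y_1\in[-1,1]$.

*The experiment.* Take independent copies $(Z^l,t^l)$, $l\le\Lambda$, the first of which is $(Z,t)$. Take independent uniform signs $\eta_l$. Let
$$\kappa_l=1+\Big\lfloor\sum_iw_i(\theta_i^l)^2/D\Big\rfloor,$$
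so that $\mathbb E\kappa_l\le2$. Let $\omega$ choose the chart of copy $l$ with probability proportional to $\kappa_l$.

Put $\varphi_i=\varphi(\eta_1\theta_i^1,\dots,\eta_\Lambda\theta_i^\Lambda)$. Let $x_i=\operatorname{sign}(\varphi_i-U_i)$ for independent uniform $U_i\in[-1,1]$, so that $x_i$ has mean $\varphi_i$. Run $E_\omega$ on $x$. Let $Y$ consist of $\kappa_1$, the signs, the other copies, and the transcript, including coins and outputs.

The run is symmetric in the copies. So Lemma 5 gives
$$\mathbb E\big[\kappa_1\,1\{E_\omega\text{ fails on the chart of }Z\}\big]\le2/400.\tag{6}$$

*Information.* The positive integer $\kappa_1$ has mean at most 2, and hence entropy less than 2. The signs and the other copies are independent of $(Z,t)$.

For the transcript, use as a reference the run of the same $E_\omega$ on a table whose means $\varphi_i^{(-1)}$ are computed with $\theta^1$ replaced by zero. Its law is determined by $Z$, $\kappa_1$, the signs and the other copies. So the information in the transcript, given these, is at most its expected divergence from the reference.

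For signs with means $a,b\in[-\frac12,\frac12]$, the divergence is at most $\frac43(a-b)^2$. The chain rule and symmetry bound the expected divergence by
$$\frac43\,\mathbb E\sum_{i\text{ read}}(\varphi_i-\varphi_i^{(-1)})^2=\frac4{3\Lambda}\,\mathbb E\sum_{i\text{ read}}\sum_l(\varphi_i-\varphi_i^{(-l)})^2\le\frac{n'}\Lambda\le100n'v.$$

*Unusable rows.* Let $H$ be the set of rows read with probability above $10^{-6}$. Call row $i$ *usable* if it is unread and the other copies satisfy the conditions of the third consequence above. This is determined by $Y$.

By Chebyshev's and Markov's inequalities, those conditions fail with probability at most $5(\Lambda-1)v\le1/20$, independently of $(Z,t)$.

Next let $V_i=\sum_l(\theta_i^l)^2$, so that $\mathbb EV_i^2\le\Lambda v+\Lambda^2v^2\le101\Lambda^2v^2$. For $i\notin H$, symmetry and Cauchy–Schwarz give
$$\mathbb E[\theta_i^2\,1\{i\text{ read}\}]=\Lambda^{-1}\,\mathbb E[V_i\,1\{i\text{ read}\}]\le v/50.$$
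A conditional variance is at most the conditional second moment. So unusable rows outside $H$ contribute at most $0.07D$ to the sum we must bound.

*Usable rows.* Given $(Z,Y)$, draw an independent copy $t'$ of $t$, with corresponding $\theta'$ and $\varphi'$. Let $x'$ agree with $x$ on the rows read, and put $x_i'=\operatorname{sign}(\varphi_i'-U_i)$ elsewhere. Given $(Z,Y,t,t')$, the $U_i$ of the unread rows are still independent and uniform. Hence $(Z,Y,t',x')$ has the same law as $(Z,Y,t,x)$.

Suppose that the outputs for the chart of $Z$ are within $\varepsilon$ for both $x$ and $x'$. Then $|\langle t-t',x-x'\rangle|\le4\varepsilon$. By monotonicity, every term of this inner product is zero or has the sign of $\eta_1$. So
$$X:=\sum_{i\text{ usable}}w_i|\theta_i-\theta_i'|\,|x_i-x_i'|\le4\varepsilon.$$

Let $S=\sum_{i\text{ usable}}w_i(\theta_i-\theta_i')^2$. Given $(Z,Y,t,t')$, the variable $X$ is a sum of independent terms in $[0,4\varepsilon]$. Its mean $M$ is at least $S/12$, because $\mathbb E|x_i-x_i'|=|\varphi_i-\varphi_i'|$. If $S>192\varepsilon$, then $M>16\varepsilon$, and Chebyshev's inequality gives
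$$\Pr[X\le4\varepsilon]\le\frac{4\varepsilon M}{(M-4\varepsilon)^2}<\frac12.$$
So when $S>192\varepsilon$, the outputs fail for $x$ or for $x'$ with conditional probability at least 1/2.

Since $\kappa_1$ is part of $Y$, we always have $S\le4\kappa_1D$. Applying (6) to both $x$ and $x'$,
$$\mathbb ES\le192\varepsilon+4D\cdot2\cdot\tfrac4{400}=192\varepsilon+0.08D.$$
Usable rows contribute at most $\mathbb ES/2$. The total is therefore at most $96\varepsilon+0.11D$. ∎

**Step 5: Building a better design.** We use Grow itself to build the design. Lemma 2 needs only the *average* waste to be small, so we may tailor $p^*$ to the witnesses that Grow encounters.

**Lemma 7.** *If $c_0$ is a small enough absolute constant, then Grow with $\tau=1/4$, run on the scaled session, ends with rates $p^\dagger$ satisfying $|p^\dagger|\le C_1Ln'$. Here $C_1\ge1$ is absolute.*

*Proof.* If there are no steps, then $|p^\dagger|=1$. Otherwise let $Z_0$ be a uniformly random step, and draw $(t,\xi)$ from its witness. Put
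$$J=\lceil\log_2\ln k^2\rceil=O(L),\qquad v_j=2^j/n',\qquad\Gamma=256\varepsilon.$$

We define vectors $u_j$, centers $\mu_j$ determined by $Z_j$, and a shrinking set of *active* rows. Initially $u_0=t^\circ$, $\mu_0=0$, and all rows are active. At stage $j=0,\dots,J$, define for the active rows
$$\sigma_{j,i}^2=\mathbb E(u_{j,i}-\mu_{j,i})^2,\qquad w_{j,i}=\frac{\sigma_{j,i}}{\sqrt{v_j}},\qquad\theta_i=\operatorname{clip}\Big(\frac{u_{j,i}-\mu_{j,i}}{w_{j,i}}\Big).$$
Put $\sigma_{j,i}=w_{j,i}=0$ on inactive rows, and $\theta_i=0$ wherever $w_{j,i}=0$. Set $u_{j+1}=\mu_j+w_j\theta$.

For fixed $Z_j$, the number $u_{j+1,i}$ arises from $t_i$ by successive clippings, the first of which lands in $[-\alpha,\alpha]$. Also $\mathbb E\theta_i^2\le v_j$. So the hypotheses of Lemma 6 hold.

For $j<J$, take $Y$ from Lemma 6 and deactivate the rows of its set $H$. For $j=J$, take $Y=t$. In both cases put
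$$Z_{j+1}=(Z_j,Y),\qquad\mu_{j+1}=\mathbb E[u_{j+1}\mid Z_{j+1}].$$
The last stage reveals at most $\ln k^2\le2^J$ nats. So for all $j\le J$,
$$I(t;Z_{j+1}\mid Z_0)\le\sum_{j'\le j}(100\cdot2^{j'}+2)\le204\cdot2^j.\tag{7}$$

Let $D_j=v_j|w_j|=\sqrt{v_j}\sum_i\sigma_{j,i}$. We claim that $D_j\le\Gamma$ for all $j\le J$. By Lemma 4 and Cauchy–Schwarz, $D_0\le\sqrt{3n\cdot2^{11}/n'}\le\alpha$. On rows that remain active, $\sigma_{j+1,i}^2=w_{j,i}^2\,\mathbb E\operatorname{Var}(\theta_i\mid Z_{j+1})$. Cauchy–Schwarz and Lemma 6 then give
$$D_{j+1}^2\le2D_j(96\varepsilon+D_j/8)\le\Gamma^2,$$
which proves the claim by induction.

The clipping at stage $j$ moves an active coordinate by at most $\sigma_{j,i}^2/w_{j,i}=v_jw_{j,i}$ in expectation. These amounts sum to $D_j$. Moreover $\mu_{J+1}=u_{J+1}$. Summing over the rows that are active at the end, we get
$$\mathbb E\sum_{i\text{ active}}|t_i-\mu_{J+1,i}|\le\alpha+(J+1)\Gamma.\tag{8}$$

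Put $\lambda_j=\Gamma/2^j$. Let $p_i^*=1$ on deactivated rows, and $p_i^*=\min(1,\max_jw_{j,i}/\lambda_j)$ elsewhere. Since $|w_j|/\lambda_j\le n'$, we have $|p^*|=O(Ln')$.

We now bound the waste relative to $p^*$. Let $p$ and $Q$ be the rates and the waste set at step $Z_0$. Every $i\in Q$ has $p_i^*\le p_i<1$. So it is active at the end, and $p_i\ge w_{j,i}/\lambda_j$ for all $j$. With $d_j=1_Q(\mu_{j+1}-\mu_j)$, the average waste is
$$\mathbb E\langle1_Qt,\xi\rangle=\mathbb E\langle1_Q(t-\mu_{J+1}),\xi\rangle+\sum_{j=0}^J\mathbb E\langle d_j,\xi\rangle.$$
Given $(Z_0,t)$, the vector $\xi$ is independent of $Z_{J+1}$, and its coordinates have means in $[-1,1]$. So the first term is bounded by (8).

For the other terms we use the bound
$$\ln\mathbb E\,e^{d\xi_i/\lambda}\le\frac{2d^2}{\lambda^2p_i}\qquad\text{for }|d|\le\lambda p_i,\tag{9}$$
which follows from $\cosh z-1\le z^2$ on $[-1,1]$. Since $\mu_{j+1}-\mu_j=w_j\,\mathbb E[\theta\mid Z_{j+1}]$, we have $|d_{j,i}|\le w_{j,i}$ and $\mathbb Ed_{j,i}^2\le v_jw_{j,i}^2$.

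Apply the Donsker–Varadhan inequality to the law of $\xi$ given $Z_{j+1}$, relative to its product law given $Z_0$. Using (9), data processing and (7), and omitting rows with $w_{j,i}=0$,
$$\mathbb E\langle d_j,\xi\rangle\le\lambda_j\,I(\xi;Z_{j+1}\mid Z_0)+2\sum_i\frac{\mathbb Ed_{j,i}^2}{w_{j,i}}\le204\Gamma+2D_j\le206\Gamma.$$

The average waste is therefore at most $\alpha+207(J+1)\Gamma=O(L\alpha)=O(c_0)$. For small $c_0$ this is at most $1/8$, and Lemma 2 gives $|p^\dagger|\le1+2|p^*|=O(Ln')$. ∎

*Proof of Theorem 3.* The rates of Lemma 7 satisfy $W_{p^\dagger}(sT)\le1/4$ for every chart, because rates only increase. By Lemma 3, $P\le5C_1Ln'+1$. Neither $c_0$ nor $C_1$ depends on $K$, so we may choose $K=10C_1L$. Lemma 5 then gives $n'=P/K+O(nL^3)$. Hence $P\le P/2+O(nL^4)$, and (3) completes the proof. ∎

## 4 Extensions

### 4.1 Trends and Choropleths

When only some pairs are compared, Step 3 is unavailable. Steps 1 and 2 still give a bound that does not depend on the length of the session.

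> **Theorem 4 (Any Comparisons).** On every session of charts with at most $k$ bars each and arbitrary compared pairs, Grow reads $O(\log k\cdot(\mathrm{OPT}_{1/320}+1))$ rows in expectation.

*Proof.* As in the proof of Theorem 2, it suffices to start from a $(1/8)$-correct algorithm that reads $n$ rows, and to find $\bar p$ with $|\bar p|=O(n\log k)$ and $W_{\bar p}(T)\le1$ for every chart.

Carry out Steps 1 and 2 with $\alpha=1/8$. Let $m\ge2$ bound the number of comparisons in a chart. Put
$$R=2^{20}\ln m,\qquad p_i^\dagger=\min(1,R\pi_i),\qquad\lambda=2^{16}/R.$$
Take $h_t=t^\circ$ in (1). Rows with $p_i^\dagger=1$ have $\xi_i=0$, and (9) applies to all other rows. With Lemma 4, this gives
$$W_{p^\dagger}(sT)\le\alpha+\lambda\ln m+\frac{2^{12}}{\lambda R}=\frac14.$$
Lemma 3 and (3) now give $|\bar p|=O(n\log m)$, and we may take $m=k^2$. ∎

The difference between Theorems 2 and 4 is real.

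> **Theorem 5 (Trend Lines).** For every integer $G\ge2$ there is a trend line with $\log k=\Theta(G)$ such that, for all $\alpha\in(0,1]$,
> $$\mathrm{OPT}_\alpha=O\big(\alpha^{-4}G\log(G/\alpha)\big).$$
> On the same trend line, each of the following tasks requires $\Omega(G^2)$ expected reads on some table, for success probability 9/10:
>
> 1. giving a 1-correct answer while choosing rows independently of the table;
> 2. estimating all comparisons within 1, even adaptively.

*Proof.* Let $M=2^G$, and let $\chi_1,\dots,\chi_M\in\{\pm1\}^M$ be the rows of a Hadamard matrix. The table has blocks $x^0,\dots,x^G$ of $M$ rows each. Define bars with heights
$$u_g=\langle\chi_g,x^0\rangle/M,\qquad v_{g,j}=\langle\chi_j,x^g\rangle/M\qquad(1\le g\le G,\ 1\le j\le M).$$
By Bessel's inequality, $\sum_gu_g^2\le1$ and $\sum_jv_{g,j}^2\le1$. For $g=1,\dots,G$ in turn, the trend line lists
$$u_g,\ v_{g,1},\ u_g,\ v_{g,2},\ \dots,\ v_{g,M},\ u_g.$$
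The resolution is $r=1/4$.

*Upper bound.* Put $\eta=\alpha/16$. Sample $O(\eta^{-2}\log(G/\eta))$ uniform rows from each block. At most $G/\eta^2$ of the $v_{g,j}$ exceed $\eta$ in absolute value. By Hoeffding's inequality, with probability 19/20 all of these and all the $u_g$ are estimated within $\eta$.

Call $g$ *loud* if the estimate of $u_g$ exceeds $2\eta$ in absolute value. In the event above there are at most $\eta^{-2}$ loud blocks, and we stop if there are more. Sample $O(\eta^{-2}\log(M/\eta))$ fresh rows from each loud block. With probability 19/20, this estimates all the $v_{g,j}$ of the loud blocks within $\eta$. Order the bars by their estimates.

A pair matters only if its bars differ by more than $\alpha r=4\eta$. If $g$ is not loud, then $|u_g|\le3\eta$, so a pair $(u_g,v_{g,j})$ that matters has $|v_{g,j}|>\eta$. Thus both bars of every pair that matters are estimated within $\eta$, and the pair is ordered correctly.

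*Lower bounds.* Suppose that $n$ rows are read in expectation, chosen independently of the table. Some block $g\ge1$ receives at most $n/G$ of them. Set $x^0=\chi_g/2$ and $x^g=\chi_j$ for a uniform $j$, and set the other blocks to zero. Then $u_g=1/2$ and $v_{g,j}=1$, while the other $v_{g,j'}$ vanish. So a 1-correct answer reveals $j$. Each read in block $g$ gives at most one bit, and Fano's inequality yields $n/G\ge0.9G-1$.

For estimation, set $x^0=0$ and $x^g=\chi_{j_g}$ with independent uniform $j_g$. The estimates reveal all $G^2$ bits of $(j_1,\dots,j_G)$. Fano's inequality yields $n\ge0.9G^2-1$. ∎

### 4.2 Exact Orders and Large Gaps

We now ask for exact orders, as in [17, Problem 1]. The analyst submits comparisons $t_1,t_2,\dots$, normalized so that $\|t_\ell\|_1=1$. She sees only the reported signs, and may use them to choose the next comparison.

**Solution.** Keep a separate copy of Grow with $\tau=1/4$ for each level $j\ge1$. Submit $t_\ell$ to levels $1,2,\dots$ in turn, as the chart $\{\pm2^jt_\ell\}$. At level $j$, estimate $\langle t_\ell,x\rangle$ by the median over the first $\lceil8\ln(100\ell^2j^2)\rceil$ of a sequence of independent samples, all kept at that level's rates. Report the sign of the first estimate whose absolute value exceeds $2^{-j}$.

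> **Theorem 6 (Gaps).** Fix a table $x$. Suppose that the analyst, when given correct answers, asks $t_1,\dots,t_m$, and that each gap $\gamma_\ell=|\langle t_\ell,x\rangle|$ is at least $\gamma>0$. Put $J=2+\log_2(1/\gamma)$.
>
> Suppose that some algorithm which knows these comparisons reports each nonzero sign correctly with probability at least 9/10 on every table. Suppose that it reads at most $n\ge1$ rows in expectation on every table $x'$ with $\langle t_\ell,x'\rangle/\langle t_\ell,x\rangle\ge2^{-10}$ for all $\ell$.
>
> Then, with probability at least 9/10, the procedure above answers every comparison correctly and reads $O(nJ\log^2(mJ))$ rows.

*Proof.* Orient each $t_\ell$ so that $\langle t_\ell,x\rangle>0$. Put $\tilde t_\ell=32t_\ell/\gamma_\ell$ and $T=\{\pm\tilde t_\ell:\ell\le m\}$. We first find rates $\bar p$ with $W_{\bar p}(T)\le1$ and $|\bar p|=O(n\log(2m))$.

On input $z$, let $A$ run the given algorithm on $x'=x/512+z/2$. If that algorithm tries to read more than $100n$ rows, $A$ halts without a report. We have $\langle\tilde t_\ell,x'\rangle=1/16+\langle\tilde t_\ell,z\rangle/2$, so:

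- if $\langle\tilde t_\ell,z\rangle<-1/8$, then $\tilde t_\ell$ is reported positive with probability at most 1/10;
- if $\max_{t\in T}\langle t,z\rangle\le1/16$, then $x'$ meets the condition in the theorem, and each $\tilde t_\ell$ is reported positive with probability at least 0.89.

The second case holds for $z=0$. For any design $(s,p)$, Lemma 1(e) and Markov's inequality show that it holds for $z=sg/64$ with probability at least 3/4. So on both inputs, each $\tilde t_\ell$ is reported positive with probability above 1/2. This, the first case, and the bound on reads are all that the proof of Lemma 4 uses when $\alpha=1/8$. The proof of Theorem 4 therefore supplies $\bar p$.

Now run the procedure on the fixed sequence $t_1,\dots,t_m$. The real interaction agrees with this run until the first wrong answer. Which comparisons reach level $j$ depends only on the samples of lower levels. So the rates at level $j$ are independent of that level's own randomness.

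By Lemma 1(a), each sample gives error at most $2^{-j}$ with probability at least 3/4. The median for the pair $(\ell,j)$ therefore fails with probability at most $1/(100\ell^2j^2)$. These probabilities sum to less than 0.03. If no median fails, every reported sign is correct.

If no median below level $j$ fails, then $t_\ell$ reaches level $j$ only when $2^j\gamma_\ell\le4$. In that case $j\le J$ and $W_{\bar p}(\{\pm2^jt_\ell\})\le1/8$. By Lemma 2, the rates at level $j$ sum to at most $1+2|\bar p|$. Each level uses $O(\log(mJ))$ samples. Summing over the levels and applying Markov's inequality gives the bound on reads. ∎

## 5 Related Work

**Sampling for Visualization.** The closest work is that of Kim et al. [17], which introduced the ordering and resolution guarantees. Its upper bound is for one chart with disjoint groups, and its lower bound is proved on instances whose minimal gaps are all equal. Rahman et al. [21] refine a single display incrementally. We know of no earlier lower bound for ordering that applies to every system of overlapping bars.

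**Approximate Query Processing.** Online aggregation [14] samples for the current query. Offline schemes optimize a sample for an anticipated set of queries [1, 2, 9, 20], and Galakatos et al. [13] reuse results during exploration. Congressional samples [1] and multi-objective samples [11] take the maximum of the rates that individual queries need, which is the rule examined in the introduction. Giving each row a permanent random number goes back to Brewer, Early and Joyce [7]. Lemma 2 is an online covering argument in the primal–dual tradition [8].

**Ranking and Bandits.** Ranking has been studied for independent arms [16] and for noisy comparisons [22]. The levels of Section 4.2 follow the elimination scheme that Fiez et al. [12] use for linear bandits, where all comparisons are known at the start.

**Estimating Linear Functions.** Aronow and Lopatto [3] determine minimax unbiased designs for one bounded total. Chen, Valiant and Valiant [10] optimize weighted-sum estimators for a given sampling distribution. Hu, Peale and Reingold [15] characterize passive learning against a class of tests, up to polynomial factors in the accuracy. For general linear problems, adaptivity can give polynomial savings; see Krieg, Novak and Ullrich [18] and the results of Heinrich discussed there. These works ask for values, whereas our benchmark outputs only orders.

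**Chaining.** The split in (1) into an $\ell_1$ part and a random part is modeled on the Bernoulli theorem of Bednorz and Latała [6]. Step 5 uses chaining with mutual information, as in Asadi, Abbe and Verdú [4]. Zadik [23] and Liu and Zadik [19] derive chaining bounds from Bayesian estimation problems. The symmetry argument of Step 4 resembles direct-sum arguments in information complexity [5].

## 6 Conclusions

One sample, grown online and without looking at the data, nearly matches every adaptive algorithm for ordering a session of bar charts in the worst case. The losses in reads and in resolution are powers of $\log\log k$. The reason is that an order of all the bars can be turned cheaply into their differences. For trend lines no such conversion exists in general, and adaptivity can save a nearly logarithmic factor.

We do not know whether the losses in Theorem 2 can be made constant, or whether an adaptive online sampler can improve on Theorem 4. An efficient implementation of Grow over real indexes also remains to be found.
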